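# How Many Rows Does a Vote Need? Context Length in Amortized Causal Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

An amortized causal ordering model is trained on datasets with a fixed number $n$ of rows. To use more data, Scetbon et al. (2024) split it into chunks of $n$ rows, let each chunk vote for a leaf of the graph, and remove the winner. We ask how large $n$ must be for some predictor to make this election consistent as the number of chunks grows. For additive noise models, the answer is governed by the number of coefficients in one mechanism. For linear non-Gaussian models on $d$ variables, the least $n$ lies between $d$ and $2d+2$, with no assumption on moments, edge strengths or distance from Gaussianity. For polynomial mechanisms of fixed degree $k$, it is $\Theta(d^k)$. For nonparametric mechanisms no $n$ suffices, even with two variables and however the votes are combined. Roots behave differently: in linear non-Gaussian models, six rows per chunk elect a root in every dimension.

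## 1. Introduction

Once a topological order is known, learning an additive noise model (ANM) reduces to regression. Scetbon et al. (2024) obtain the order from a pretrained network that predicts a leaf, deletes its column, and repeats. Their network is trained on 200 rows and applied to 10,000. Their Appendix C bridges the two sizes by cutting the data into chunks of the training size and taking a plurality vote.

This device keeps the size of the network's input fixed. Whether it can converge to a correct order is a different question from identifiability. More chunks only reveal which variable the predictor favors on average. Consistency therefore requires one sample size $n$ at which a leaf is favored in *every* model, including models arbitrarily close to non-identifiable ones. One might expect that no such $n$ exists. We show that it exists for identifiable ANMs with finite-dimensional spaces of mechanisms, although the noise laws are nonparametric.

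**Our Contributions.**

- In Section 2, we define the least context length of a consistent election and bound it on both sides. For linear non-Gaussian acyclic models (LiNGAMs), and for polynomials of any fixed degree, the bounds match up to a factor $2+o(1)$.
- In Section 3, we prove the upper bound. We show that regression on $q$ analytic features with independent noise is characterized by a distributional identity on $q+1$ observations.
- In Section 4, we prove the lower bound, which holds for every architecture and training procedure. For nonparametric mechanisms, we construct models with opposite causal directions whose votes have exactly the same law.
- In Section 5, we show that a root of a LiNGAM can be elected with six rows, whereas a leaf needs at least $d$.

### 1.1 Related Work

**Amortized Causal Discovery.** Learned causal predictors were developed by Lopez-Paz et al. (2015) and Lorch et al. (2022), among others. Montagna et al. (2025) relate their behavior to identifiability. Flaxman et al. (2026) study the limit of the Bayes-optimal predictor as its context grows. Nagler (2023) shows that pretrained predictors can retain a bias as data accumulate. We keep the context fixed and optimize over all predictors.

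**Guarantees for Causal Ordering.** Consistent procedures are known for LiNGAMs and ANMs (Shimizu et al., 2006, 2011; Peters et al., 2014), and we use their population criteria for roots and leaves. Genin and Mayo-Wilson (2020) control the probability of a wrong LiNGAM orientation at every sample size, but their method may suspend judgment. Wang and Drton (2020) use polynomials in moments of a fixed order, which must exist and be generic. To our knowledge, no earlier result gives a fixed sample size at which a rule beats chance throughout the LiNGAM class considered here, even for two variables.

**Exact and Unbiased Tests.** The study of functionals estimable from a fixed number of observations goes back to Halmos (1946), and their use in unbiased tests to Lehmann (1951). McCormack (2025) relates the least sample size of a strictly unbiased multinomial test to the degree of a separating polynomial. Sen and Sen (2014) give an asymptotic test of regression with independent errors. Lei and Bickel (2021) test regression coefficients exactly, using cyclically shifted weights that have equal inner products with the design. The easy direction of Theorem 3.1 is their device. Our contribution there is the converse.

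## 2. Leaf Elections in Additive Noise Models

In this section, we define the models and the elections, and state the main result. Proofs are in the appendix.

### 2.1 Additive Noise Models

**Notations.** We write $x_{-j}$ for $x$ without its $j$-th coordinate, and $\mathfrak S_n$ for the permutations of $n$ elements. A law on $\mathbb R$ is *admissible* if it has a density that is positive on an open interval, possibly unbounded, and zero elsewhere.

**Definition 2.1 (Dictionary).** A dictionary $\mathcal H$ is a sequence of vector spaces $\mathcal H_m$ of real-analytic functions on $\mathbb R^m$, $m\ge0$. Each $\mathcal H_m$ contains the affine functions, is invariant under permuting arguments, and is contained in $\mathcal H_{m+1}$ after adding a dummy argument. We put $q_m:=\dim\mathcal H_m$, which may be infinite.

An ANM over $\mathcal H$ consists of a directed acyclic graph on $d$ nodes and equations
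$$X_j=f_j(X_{\mathrm{pa}(j)})+N_j .$$
Here $f_j\in\mathcal H_{|\mathrm{pa}(j)|}$ depends on each of its arguments, and the $N_j$ are independent with admissible laws. A LiNGAM is an ANM over the affine dictionary with no Gaussian noise.

**Definition 2.2 (Leaf Identifiability).** A node $j$ is *terminal* if $X_j-f(X_{-j})$ is independent of $X_{-j}$ for some $f\in\mathcal H_{d-1}$. An ANM is *leaf-identifiable* if every terminal node is a leaf, both in the model and in each model obtained from it by successively deleting leaves.

Leaves are always terminal. We write $\mathcal I_d(\mathcal H)$ for the leaf-identifiable ANMs, and $\mathcal B_d(\mathcal H)$ for the ANMs whose noises are all bounded.

**Proposition 2.3.** *Every LiNGAM is leaf-identifiable. For every dictionary, $\mathcal B_d(\mathcal H)\subset\mathcal I_d(\mathcal H)$.*

### 2.2 The Context Length of an Election

A *voter* with context $n$ is a Borel map $M$ from $n$ rows in $\mathbb R^d$ to probability vectors on the nodes. Given independent chunks $D_1,\dots,D_B$ of $n$ i.i.d. rows, the election returns a maximizer of $\sum_b M_j(D_b)$, with ties broken uniformly. The rule of Scetbon et al. is the case where $M$ puts all its mass on one node. A voter is *consistent* on a class if, for each model in it, the probability of electing a leaf tends to one as $B\to\infty$.

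**Context Length Problem.** For a class $\mathcal C$, what is the least context $n^*(\mathcal C)$ of a consistent voter?

**Theorem 2.4.** *Let $d\ge2$ and $\mathcal B_d(\mathcal H)\subset\mathcal C\subset\mathcal I_d(\mathcal H)$. Then*
$$q_{d-2}+1\ \le\ n^*(\mathcal C)\ \le\ 2q_{d-1}+2 .$$
*When the upper bound is finite, successive elections with that context consistently recover a topological order.*

| Mechanisms | Lower bound | Upper bound |
|---|---|---|
| Linear (LiNGAM) | $d$ | $2d+2$ |
| Polynomials of degree at most $k$ | $\binom{d+k-2}{k}+1$ | $2\binom{d+k-1}{k}+2$ |
| $q_{d-2}=\infty$ | $\infty$ | $\infty$ |

With 200 rows, a consistent voter exists for LiNGAMs when $d\le99$, and none exists when $d\ge201$. For quadratic mechanisms, none exists when $d\ge21$.

## 3. A Consistent Voter

Fitting a regression within each chunk introduces an error that need not average out. We instead cancel the regression function exactly.

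**Cyclic Statistics.** Let $m\ge1$ and $q=q_m<\infty$. Fix a basis $\psi=(\psi_1,\dots,\psi_q)$ of $\mathcal H_m$ with $\psi_1=1$, and put $r=q+1$. For $\mathbf z=(z_1,\dots,z_r)\in(\mathbb R^m)^r$, define
$$u_k:=(-1)^k\det[\psi(z_l)]_{l\ne k},\qquad T_k:=u_1+\dots+u_k,\qquad T_0:=0 .$$
Cofactor expansion gives
$$\sum_k u_kf(z_k)=0\qquad\text{for all } f\in\mathcal H_m, \tag{1}$$
and in particular $T_r=0$. From $r$ i.i.d. copies $(z_k,y_k)$ of a pair $(Z,Y)$, form
$$U:=\Big(\mathbf z,\ \sum_k y_k,\ \sum_k T_ky_k\Big),\qquad U':=\Big(\mathbf z,\ \sum_k y_k,\ \sum_k T_{k-1}y_k\Big).$$

**Theorem 3.1.** *Let $Z\in\mathbb R^m$ have a density and connected support, and let $Y$ be a real random variable. Then $U$ and $U'$ have the same law if and only if $Y-f(Z)$ is independent of $Z$ for some $f\in\mathcal H_m$.*

For simple linear regression, the identity involves three observations. It says that $z_2y_1+z_3y_2+z_1y_3$ and $z_3y_1+z_1y_2+z_2y_3$ have the same law jointly with $\mathbf z$ and $y_1+y_2+y_3$.

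**The Voter.** Let $\kappa(a,b)=e^{-\|a-b\|^2}$. From two independent blocks of $r$ rows, compute
$$s:=\kappa(U_1,U_2)+\kappa(U_1',U_2')-\kappa(U_1,U_2')-\kappa(U_1',U_2)\in[-2,2]. \tag{2}$$
Its mean is the squared maximum mean discrepancy between the laws of $U$ and $U'$. For the Gaussian kernel, this is nonnegative and vanishes exactly when the laws agree (Gretton et al., 2012).

Let $s_j$ be this score for $Y=X_j$ and $Z=X_{-j}$, and let $\bar s$ be the average of the $s_j$. Define
$$M_j:=\frac1d+\frac{\bar s-s_j}{4d}. \tag{3}$$

In an ANM, $X_{-j}$ has a density. Its support is the closure of a continuous image of a box, hence connected. In a leaf-identifiable model, $\Delta_j:=\mathbb E s_j$ is therefore zero at leaves and positive elsewhere. By Hoeffding's inequality, the election fails with probability at most
$$\sum_{j\text{ not a leaf}}e^{-B\Delta_j^2/32}.$$
A union bound over the finitely many sequences of leaf deletions proves the upper bound in Theorem 2.4.

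**Remark 3.2.** Drawing one vote per chunk from (3) is also consistent. A deterministic one-node vote is possible with $2d$ additional rows (Appendix A.3).

**Remark 3.3.** Rejecting with probability $\alpha+\min(\alpha,1-\alpha)s/2$ gives a test of regression with independent errors from $2q+2$ observations. It has exact level $\alpha$, and power above $\alpha$ against every alternative covered by Theorem 3.1.

## 4. Limits of Short Contexts

### 4.1 Fewer Rows Than Coefficients

**Theorem 4.1.** *Let $d\ge2$ and $n\le q_{d-2}$, and let $\varphi$ be a bounded Borel function of $n$ rows. Suppose that $\mathbb E\varphi\ge0$ for every model in $\mathcal B_d(\mathcal H)$ whose only leaf is $d$, and $\mathbb E\varphi\le0$ for every such model whose only leaf is $d-1$. Then $\mathbb E\varphi=0$ for a model of each kind.*

Apply this to $\varphi=M_d-M_{d-1}$. Whether or not the hypothesis holds, there is a model with a unique leaf in which another node has at least the same expected vote. By the central limit theorem, or by the tie rule when the variance is zero, the limit inferior of the error probability is at least $1/2$. This proves the lower bound in Theorem 2.4.

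The proof lets $d-2$ roots act on the last two variables. With so few rows, averaging over their coefficients hides a small noise term. The two orientations of the last edge then have a common limit, on which $\mathbb E\varphi$ must vanish. A Fourier argument extends this identity from the degenerate limit to identifiable models.

Since $\varphi$ is arbitrary, the same obstruction applies to orienting edges by averaged ranks or averaged edge probabilities.

### 4.2 Nonparametric Mechanisms

For nonparametric mechanisms, changing the aggregation rule does not help either.

**Theorem 4.2.** *Let $g:(\mathbb R^2)^n\to\mathbb R^k$ be bounded and Borel, with $n$ and $k$ arbitrary. There are two ANMs, with graphs $1\to2$ and $2\to1$, under which $\mathbb Eg$ is the same. Both have bounded noises and a trigonometric polynomial as mechanism.*

Both models are identifiable by Proposition 2.3. If each chunk reports one of finitely many symbols, take $g$ to be the vector of their probabilities. The whole sequence of reports then has the same law under both models. Every way of combining the reports errs with probability at least $1/2$ on one of them, for every $B$.

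## 5. Electing Roots

Deleting a leaf leaves an ANM on the other variables, which makes leaves a convenient target. In linear models, roots need much less context.

For $i\ne j$, let $s_{ij}$ be the six-row score (2) for the affine regression of $X_j$ on $X_i$. The *root voter* is (3) with $s_i:=\frac1{d-1}\sum_{j\neq i}s_{ij}$.

After electing $i$, let $\hat a_j$ be the median over chunks of the slope of $X_j$ against $X_i$ through the chunk's first two rows (Theil, 1950). Replace $X_j$ by $X_j-\hat a_jX_i$, delete $X_i$, and repeat, as in DirectLiNGAM (Shimizu et al., 2011).

**Theorem 5.1.** *In every LiNGAM, the expected vote of the root voter is maximal exactly at the roots. Almost surely, the procedure above returns a topological order for all sufficiently large $B$.*

## 6. Conclusion

A fixed context supports consistent leaf elections when it is about twice the number of coefficients in a mechanism. For polynomial dictionaries of fixed degree this is optimal up to a factor $2+o(1)$, and we have not determined the exact constant. Our guarantees are pointwise, so the number of chunks needed depends on the model. The lower bound of Theorem 4.1 uses dense graphs, unrestricted coefficients and arbitrarily small noise. It does not cover unbounded scores, or procedures that share estimates between chunks before voting.

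## Impact Statement

This work is theoretical. It shows that collecting more votes from a causal predictor need not correct its errors, even when the model is identifiable.

## A. Appendix: Proofs

We use two classical facts. A nonzero real-analytic function on $\mathbb R^m$ vanishes only on a null set. If two linear forms in independent variables are independent, each variable appearing in both is Gaussian (the Darmois–Skitovich theorem; Kagan et al., 1973, §3.1).

### A.1 Proof of Proposition 2.3

**LiNGAMs.** Absorb constants into the noises and write $X=\Lambda X+N=AN$, where $A=(I-\Lambda)^{-1}$ has unit diagonal. If $j$ is terminal, some nonzero linear form in $N$ is independent of $X_{-j}$. By Darmois–Skitovich, a noise $N_k$ in this form appears in no $X_i$ with $i\ne j$. Since $N_k$ appears in $X_k$, we have $k=j$ and $Ae_j=e_j$. Thus $\Lambda e_j=0$, and $j$ is a leaf.

**Bounded noise.** Let $I_k$ be the noise intervals. The density of $X$ is positive exactly on the bounded open set
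$$\Omega=\{x:\ x_k-f_k(x_{\mathrm{pa}(k)})\in I_k\text{ for all }k\}.$$
If $j$ is terminal, the conditional laws of $X_j$ given $X_{-j}$ are translates of one law. Hence almost every section of $\Omega$ in direction $j$ has length $0$ or a fixed $L$.

Suppose $j$ has a child. Let $c$ be its last child in a topological order, and let $y$ collect the variables before $c$ other than $x_j$. The constraints after $c$ do not involve $x_j$. For any values of the earlier variables, they hold on a set of positive measure. It follows that
$$L(y,x_c):=\big|\{x_j\in J_y:\ x_c-f_c(x_j,y)\in I_c\}\big|\in\{0,L\}\quad\text{a.e.},$$
where $J_y$ is the bounded open set of $x_j$ satisfying the constraints before $c$.

For a set of $y$ of positive measure, $J_y$ is nonempty and $f_c(\cdot,y)$ is nonconstant. Its level sets are then null, so $L(y,\cdot)$ is continuous. It is also compactly supported and not identically zero. It therefore avoids $\{0,L\}$ on a nonempty open set, a contradiction.

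Both classes are closed under deleting leaves, which completes the proof. ∎

### A.2 Proof of Theorem 3.1

Given $\mathbf z$, replacing $Y$ by $Y-f(Z)$ shifts $U$ and $U'$ by the same vector, by (1). Equality of their laws is thus invariant under this replacement. If $Y$ is independent of $Z$, a cyclic shift of the $y_k$ preserves the joint law. It turns $U$ into $U'$ because $T_0=T_r$. This proves sufficiency.

Conversely, suppose the laws agree. Let $K(z,t)$ be the conditional characteristic function of $Y$ given $Z=z$. In the rest of this proof, "almost every" refers to the law of $Z$ and its powers. For almost every $\mathbf z$, all $u_k$ are nonzero and
$$\prod_{k=1}^rK(z_k,\mu+\lambda T_k)=\prod_{k=1}^rK(z_k,\mu+\lambda T_{k-1})\qquad\text{for all }\mu,\lambda\in\mathbb R. \tag{4}$$

**Step 1: near $t=0$, $\log K$ is a combination of the features.** Let $\rho(z)\in(0,\infty]$ be the first positive zero of $K(z,\cdot)$. Let $\ell(z,\cdot)$ be its continuous logarithm on $(-\rho(z),\rho(z))$, with $\ell(z,0)=0$.

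Put $\rho=\min_k\rho(z_k)$. On the convex set of $(\mu,\lambda)$ where all arguments in (4) lie in $(-\rho,\rho)$, we may take logarithms. Integrate against a test function of $\mu$, and differentiate once and twice at $\lambda=0$. As distributions on $(-\rho,\rho)$,
$$\sum_ku_k\,\partial_t\ell(z_k,\cdot)=0,\qquad \sum_k(T_k^2-T_{k-1}^2)\,\partial_t^2\ell(z_k,\cdot)=0. \tag{5}$$
The first identity integrates to $\sum_ku_k\ell(z_k,t)=0$.

By Fubini, fix $z_1,\dots,z_q$ with $u_r\ne0$ such that (4) holds for almost every $z_r$. Let $\rho_0=\min_{k\le q}\rho(z_k)$. For $|t|<\rho_0$, define the continuous function $c(t)\in\mathbb C^q$ by $\ell(z_k,t)=c(t)\cdot\psi(z_k)$ for $k\le q$. By (1), almost every $z$ satisfies
$$\ell(z,t)=c(t)\cdot\psi(z)\qquad\text{for }|t|<\min(\rho_0,\rho(z)).$$
The exponential of the right side has no zero in $(-\rho_0,\rho_0)$. By continuity, $\rho(z)\ge\rho_0$.

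**Step 2: the dependence on $z$ is a shift.** The second identity in (5) now reads $c''\cdot Q(\mathbf z)=0$ on $(-\rho_0,\rho_0)$, for almost every $\mathbf z$, where
$$Q(\mathbf z)=\sum_k(T_k^2-T_{k-1}^2)\psi(z_k).$$
Exchanging $z_1$ and $z_2$ replaces $u$ by $-(u_2,u_1,u_3,\dots,u_r)$. It therefore changes $Q$ by $2u_1u_2(\psi(z_1)-\psi(z_2))$. Hence $c''\cdot(\psi(z_1)-\psi(z_2))=0$ for almost every pair.

These differences span $\{0\}\times\mathbb R^{q-1}$. Otherwise a nonconstant analytic $f$ would satisfy $f(z_1)=f(z_2)$ on a set of positive Lebesgue measure. So $c_2,\dots,c_q$ are affine. Since $c(0)=0$ and $c(-t)=\overline{c(t)}$, they are real multiples of $it$.

Thus $K(z,t)=\beta(t)e^{itf(z)}$ for $|t|<\rho_0$, where $f\in\mathcal H_m$ and $\beta=e^{c_1}$ has no zero. After replacing $Y$ by $Y-f(Z)$, we have $K(z,\cdot)=\beta$ on $(-\rho_0,\rho_0)$ for almost every $z$.

**Step 3: all frequencies.** Fix $t\in\mathbb R$ and a point $a$ in the support of $Z$. Since $\psi(a)\ne0$, almost every $(z_3,\dots,z_r)$ has the following properties:

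- $\det[\psi(a),\psi(z_3),\dots,\psi(z_r)]\neq0$;
- $K(z_k,\cdot)=\beta$ on $(-\rho_0,\rho_0)$ for $k\ge3$;
- identity (4) holds for almost every $(z_1,z_2)$.

Fix such points. At $z_1=z_2=a$ we have $T_1\ne0$ and $T_2=\dots=T_r=0$. So for $z_1,z_2$ in a neighborhood of $a$, the choice $\lambda=t/T_1$ gives $|\lambda T_k|<\rho_0$ for all $k\ge2$. With $\mu=0$, identity (4) becomes
$$K(z_1,t)\prod_{k=2}^{r-1}\beta(\lambda T_k)=K(z_2,t)\prod_{k=2}^{r-1}\beta(\lambda T_k).$$
Hence $K(\cdot,t)$ is almost everywhere constant near each point of the support. The constant is a locally constant function on a connected set, so it is the same everywhere. As $t$ was arbitrary, $Y$ is independent of $Z$. ∎

### A.3 Deterministic Votes

Enumerate the rational boxes $R_1,R_2,\dots$ in the space of $U$. Partition $\mathbb R$ into Borel sets $E_1,E_2,\dots$, each having positive measure in every interval.

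Consider the first coordinates of the $2d$ additional rows. Their maximum lies in $E_\omega$ for a random index $\omega$ that takes every value with positive probability. Their ranks form a uniform permutation independent of $\omega$. Replace $s_j$ by
$$\tilde s_j=\prod_{a=1}^2\big(\mathbf 1\{U_a\in R_\omega\}-\mathbf 1\{U_a'\in R_\omega\}\big)\in\{-1,0,1\}.$$
Its mean is a positively weighted sum of squares, which vanishes exactly when $U$ and $U'$ have the same law.

Since $2d^2$ divides $(2d)!$, the ranks supply two uniform nodes $i,i'$ and a fair bit, all independent. Vote for $i$ with probability $(1-\tilde s_i)/2$, and otherwise for $i'$. Node $j$ receives the vote with probability $(1-\mathbb E\tilde s_j)/(2d)$ plus a term independent of $j$. This is maximal exactly at the leaves. ∎

### A.4 Proof of Theorem 4.1

We first prove a lemma on Fourier multipliers. Its last step is the cutoff argument of spectral synthesis (Rudin, 1962, Ch. 7). For $t\in\mathbb R^{n\times2}$ with rows $t_k$, put
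$$h_{s,b}(t):=\sum_{\tau\in\mathfrak S_n}\exp\Big(i\sum_ks_{\tau(k)}\,b\cdot t_k\Big),\qquad s\in(0,1)^n,\ b\in\mathbb R^2 .$$

**Lemma A.1.** *Let $w_\sigma$ be finitely many bounded Borel functions on $\mathbb R^p$, with distributional Fourier transforms $\hat w_\sigma$. Let $L_\sigma:\mathbb R^p\to\mathbb R^{n\times2}$ be linear. If*
$$\sum_\sigma(h\circ L_\sigma)\,\hat w_\sigma=0 \tag{6}$$
*for every $h=h_{s,b}$, then (6) holds for every smooth $h$ that is invariant under row permutations.*

*Proof.* Suppose that $t^1,\dots,t^K$ have distinct multisets of rows. Choose $b$ such that $x\mapsto b\cdot x$ is injective on the set of all their rows. The functions $s\mapsto h_{s,b}(t^a)$ are then nonzero sums of exponentials with disjoint sets of frequencies, hence linearly independent. So there are $h_1,\dots,h_K$ in the family for which $[h_i(t^a)]$ is invertible.

Now let $h$ be smooth and invariant, and let $D$ be the left side of (6). Suppose $D\neq0$. Define
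$$I(\xi)=\{(\sigma,\sigma',\tau):\ L_\sigma\xi=\tau L_{\sigma'}\xi\},$$
where $\tau$ permutes rows. Choose $\xi_0\in\operatorname{supp}D$ minimizing $|I(\xi_0)|$. The set $V=\{\xi:I(\xi)\supset I(\xi_0)\}$ is a linear subspace. On a small neighborhood $O$ of $\xi_0$ we have $I(\xi)\subset I(\xi_0)$. By minimality, $O\cap\operatorname{supp}D\subset V$.

Group the indices $\sigma$ by the row multiset of $L_\sigma\xi_0$, and choose representatives $\sigma_1,\dots,\sigma_K$. Choose $h_1,\dots,h_K$ as above for $t^a=L_{\sigma_a}\xi_0$. After shrinking $O$, matrix inversion gives smooth functions $c_i$ on $O$ such that
$$\eta_\sigma:=h\circ L_\sigma-\sum_ic_i\,(h_i\circ L_\sigma)$$
vanishes on $O$ for each representative. By row invariance and the definition of $V$, every $\eta_\sigma$ vanishes on $O\cap V$. The hypothesis gives $D=\sum_\sigma\eta_\sigma\hat w_\sigma$ on $O$. If $V=\mathbb R^p$, this already contradicts $\xi_0\in\operatorname{supp}D$.

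Otherwise, let $\zeta$ be the component of $\xi$ in $V^\perp$. Take $\theta\in C_c^\infty(V^\perp)$ equal to one near zero. For $\chi\in C_c^\infty(O)$ and every $R>0$, the support property gives
$$\langle D,\chi\rangle=\sum_\sigma\big\langle\hat w_\sigma,\ \eta_\sigma\chi\,\theta(R\zeta)\big\rangle .$$
By Taylor's formula, $\eta_\sigma\chi=\sum_l\zeta_l\,g_{\sigma l}$ with $g_{\sigma l}\in C_c^\infty(\mathbb R^p)$. By scaling, the Fourier transform of $\zeta_l\theta(R\zeta)$ is a measure of total variation $O(1/R)$. So the Fourier transform of $\eta_\sigma\chi\,\theta(R\zeta)$ has $L^1$ norm $O(1/R)$.

Since each $w_\sigma$ is bounded, letting $R\to\infty$ gives $\langle D,\chi\rangle=0$. This again contradicts $\xi_0\in\operatorname{supp}D$. ∎

We now prove the theorem.

**Step 1: two families of models.** Put $m=d-2$. Take a subspace of $\mathcal H_m$ that contains the affine functions and has finite dimension $q\ge n$. Let $\psi$ be a basis. Let $Z=(X_1,\dots,X_m)$ have law $\mu$, a product of admissible laws with interval $(0,1)$. For $\Theta\in\mathbb R^{q\times2}$, put
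$$(X_{d-1},X_d)=\Theta^\top\psi(Z)+E,$$
where $E\sim\nu$ is independent of $Z$. Write $\Phi(\mu,\Theta,\nu)$ for the mean of $\varphi$ under this law.

Let $S$ be admissible with interval $(0,1)$, and let $N$ be an independent uniform variable on $(0,1)$. Take $b\in\mathbb R^2$ with $b_1b_2\ne0$, and $\varepsilon>0$. For $E=Sb+\varepsilon Ne_2$, and with $\theta_1,\theta_2$ the columns of $\Theta$,
$$X_{d-1}=\theta_1\cdot\psi(Z)+b_1S,\qquad X_d=\tfrac{b_2}{b_1}X_{d-1}+\big(\theta_2-\tfrac{b_2}{b_1}\theta_1\big)\cdot\psi(Z)+\varepsilon N .$$
For almost every $\Theta$, both mechanisms depend on all coordinates of $Z$. This is then a model in $\mathcal B_d(\mathcal H)$ whose only leaf is $d$. Symmetrically, $E=Sb+\varepsilon Ne_1$ gives a model whose only leaf is $d-1$.

**Step 2: their common limit.** For $\mathbf z\in(0,1)^{n\times m}$, let $\Psi(\mathbf z)$ be the $n\times q$ matrix with rows $\psi(z_k)$. Since $q\ge n$, it has a right inverse $\Psi^+$ for almost every $\mathbf z$. For $g\in L^1(\mathbb R^{q\times2})$ and $e\in\mathbb R^{n\times2}$, put
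$$F_g(\mathbf z,e):=\int g(\Theta)\,\varphi(\mathbf z,\Psi\Theta+e)\,d\Theta=\int g(\Theta-\Psi^+e)\,\varphi(\mathbf z,\Psi\Theta)\,d\Theta .$$
This is bounded, and it is continuous in $e$ because translation is continuous in $L^1$.

For $g\ge0$, the integral $\int g\,\Phi\,d\Theta$ is nonnegative on the first family and nonpositive on the second. As $\varepsilon\to0$, both converge to the same limit by dominated convergence. Hence
$$\mathbb E\,F_g(\mathbf z,sb^\top)=0, \tag{7}$$
where $s$ is a column of $n$ independent copies of $S$. By linearity, this holds for every $g\in L^1$.

**Step 3: polarization.** The left side of (7) is homogeneous of degree $n$ in the density of each of the $m+1$ columns of $(\mathbf z,s)$. So (7) remains true with unnormalized densities $1+\sum_{k=1}^na_{ik}\mathbf 1_{A_{ik}}$, where $a_{ik}\ge0$ and $A_{ik}\subset(0,1)$ are Borel.

The coefficient of $\prod_{i,k}a_{ik}$ is the integral, over $\prod_{i,k}A_{ik}$, of the integrand symmetrized within each column. It must vanish. Therefore, for almost every $(\mathbf z,s)$,
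$$\sum_{\sigma\in\mathfrak S_n^m}\ \sum_{\tau\in\mathfrak S_n}F_g(\mathbf z^\sigma,s^\tau b^\top)=0, \tag{8}$$
where $\sigma$ permutes each column of $\mathbf z$ separately. By separability and continuity in $(g,b,s)$, for almost every $\mathbf z$ this holds for all $g$, $b$ and $s$ at once.

**Step 4: extension to other noise laws.** Fix such a $\mathbf z$ for which every $\Psi_\sigma=\Psi(\mathbf z^\sigma)$ has rank $n$. Set
$$w_\sigma(\Theta)=\varphi(\mathbf z^\sigma,\Psi_\sigma\Theta),\qquad L_\sigma\xi=(\Psi_\sigma^+)^\top\xi .$$
The function $\varphi(\mathbf z^\sigma,\Psi_\sigma\Theta+e)=w_\sigma(\Theta+\Psi_\sigma^+e)$ has Fourier transform $e^{i\langle L_\sigma\xi,e\rangle}\hat w_\sigma$ in $\Theta$. So (8) is the hypothesis of Lemma A.1.

Let $\nu$ be any compactly supported law on $\mathbb R^2$, with characteristic function $\hat\nu$. Apply the lemma to $h(t)=\prod_k\hat\nu(t_k)$ and invert the Fourier transform. This gives
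$$\sum_\sigma\int\varphi(\mathbf z^\sigma,\Psi_\sigma\Theta+e)\,\nu^{\otimes n}(de)=0\qquad\text{for almost every }\Theta .$$
The law of $\mathbf z$ is invariant under every $\sigma$. Averaging over $\mathbf z$ thus gives $\Phi(\mu,\Theta,\nu)=0$ for almost every $\Theta$. Taking for $\nu$ either noise law of Step 1 finishes the proof. ∎

### A.5 Proof of Theorem 4.2

**Step 1: a smooth point of the range.** For a density $p$ on $\mathbb R^2$, put $G(p)=\int g\,p^{\otimes n}$. This map is continuous in $L^1$. Let $\Sigma_l$ be the simplex of histogram densities on $(-l,l)^2$ with mesh $2^{-l}$. These simplices increase with $l$, their union is dense among densities, and $G$ is polynomial on each.

We use the following standard facts (Bochnak et al., 1998, §§2.8, 3.3):

- The Zariski closure of a polynomial image of a simplex is irreducible, and its dimension is the generic rank of the map.
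- A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- The singular points form such a subset. Near every other point, the set is a manifold of its full dimension.

The Zariski closures of the $G(\Sigma_l)$ therefore stabilize, from some $l$ on, at a variety $\mathcal V$. By continuity, $\mathcal V$ contains $G(p)$ for every density $p$. If $\mathcal V$ is a point, the theorem is immediate.

Otherwise, choose an interior point $p_0\in\Sigma_l$ at which $G$ has rank $\dim\mathcal V$ and $G(p_0)$ is nonsingular. By the inverse function theorem, $G$ maps some open ball $\mathbb B$ of dimension $\dim\mathcal V$, centered at $p_0$ and interior to $\Sigma_l$, homeomorphically onto an open subset of $\mathcal V$. Let $\mathbb B'$ be a smaller closed concentric ball.

**Step 2: approximation by ANMs.** Put $h=2^{-l}$. For $p\in\mathbb B'$, let $X_1$ have the first marginal of $p$, which is admissible. Let $X_2=f_p(X_1)+N$, with $N$ uniform on $(0,h)$ and $f_p$ defined as follows.

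Divide the base of each grid column into $a$ equal intervals. Divide each interval into consecutive pieces, one for each cell of the column, with lengths proportional to the masses of the cells. On each piece, let $f_p$ equal the height of the bottom of its cell.

The resulting density $p^{(a)}$ is supported in the square and bounded by $h^{-2}$. Its integral over any rectangle differs from that of $p$ by $O(1/a)$, uniformly in $p$. Indicators of products of rectangles span a dense subspace of $L^1((-l,l)^{2n})$. Hence $G(p^{(a)})\to G(p)$ uniformly on $\mathbb B'$.

For fixed $a$, the map $p\mapsto f_p$ is continuous into $L^1(-l,l)$. Its image is compact and contains no constant. The Fejér means of $f_p$ therefore converge in $L^1$ uniformly in $p$, and are eventually all nonconstant. Replacing $f_p$ by another function $\tilde f$ changes the joint density by at most $2h^{-2}\|f_p-\tilde f\|_1$ in $L^1$.

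We obtain ANMs $P(p)$ of the required form, with graph $1\to2$, such that $G(P(p))$ is continuous in $p$ and uniformly as close to $G(p)$ as we wish.

**Step 3: exact equality.** Since $G(P(p))\in\mathcal V$, a close enough approximation ensures that
$$F(p):=(G|_{\mathbb B})^{-1}\big(G(P(p))\big)$$
is defined and continuous on $\mathbb B'$, with $\|F(p)-p\|$ at most the radius of $\mathbb B'$. The map $p\mapsto p_0+p-F(p)$ sends $\mathbb B'$ to itself. Brouwer's theorem gives a fixed point, at which $G(P(p))=G(p_0)$.

Repeating Steps 2 and 3 with the coordinates exchanged, and the same $p_0$, gives a model with graph $2\to1$ and the same value of $G$. ∎

### A.6 Proof of Theorem 5.1

Write $X=AN$ as in A.1. If $i$ is a root, then $X_j-A_{ji}X_i$ is independent of $X_i$ for every $j\neq i$. So $\mathbb Es_i=0$.

If $i$ is not a root, then $A_{ik}\ne0$ for some $k\ne i$, and $A_{ki}=0$ by acyclicity. The form $X_k-aX_i$ shares $N_i$ with $X_i$ when $a\ne0$, and shares $N_k$ with it when $a=0$. By Darmois–Skitovich it is never independent of $X_i$. Theorem 3.1 gives $\mathbb Es_i>0$, which proves the first claim.

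Let $i$ be a root. The residuals $R_j=X_j-A_{ji}X_i$ form a LiNGAM on the graph with $i$ deleted. The slope through two rows is
$$A_{ji}+\frac{R_j-R_j'}{X_i-X_i'} .$$
Its law has no atoms, is symmetric about $A_{ji}$, and has $A_{ji}$ in its support. So $A_{ji}$ is its unique median, and $\hat a_j\to A_{ji}$ almost surely.

At later stages, the rows have been transformed by an estimated matrix $\hat C_B$. Suppose that $\hat C_B\to C$ almost surely. Let $F(C',D)$ be bounded and, for almost every $D$, continuous at $C'=C$. Its oscillation over a ball around $C$ has mean tending to zero with the radius. The strong law then gives
$$\frac1B\sum_bF(\hat C_B,D_b)\to\mathbb EF(C,D)\quad\text{almost surely}.$$

This applies to the root voter, which is continuous, and to the indicator that a slope lies below a given threshold. By induction, along each valid sequence of roots the estimated matrices converge, and the next election eventually returns a root. There are finitely many such sequences, so the second claim follows. ∎
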